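# Explainable Stochastic Grid Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a method for computing the optimal value of a stochastic grid world, and attributing it to the reward sources, without enumerating the states. Bertram and Wei gave such a method for deterministic problems and left its extension open. Ours applies to every slippery translation-invariant grid world, in any fixed dimension, with arbitrary drift and with noise that may depend on the action. A world with $k$ sources and effective horizon $H$ is compressed into a finite Markov Decision Process of size polynomial in $k$, $1/\varepsilon$ and $\log(H/\beta)$. This one model preserves the optimal value of every state, for every choice of nonnegative rewards, up to relative error $\varepsilon$ plus $\beta$ times the largest reward. It also gives the contribution of each source to a near-optimal policy. The proof rests on a dichotomy: either no policy can linger near a point, or the agent can return exactly to any point.

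## 1 Introduction

Markov Decision Processes (MDPs) often have a short description and an enormous state space. A navigation problem, for example, is given by a few moves and a list of rewarding locations. One would like the cost of evaluating and explaining it to depend only on that description.

A *grid world* has state space $\mathbb Z^d$ and a finite action set $A$. Action $a$ moves the agent from $x$ to $x+\xi$, where $\xi$ is drawn from a finitely supported distribution $p_a$ with rational probabilities. Distinct sources $s_1,\dots,s_k$ pay $r_1,\dots,r_k\ge0$ at every visit, and other states pay nothing. For a discount $\gamma\in(0,1)$, put

$$V^*(x)=\sup_\pi\ \mathbb E^\pi_x\sum_{t\ge0}\gamma^t r(X_t),\qquad H=\frac1{1-\gamma}.$$

We call the world *slippery* if, for every action $a$ and coordinate vector $e_j$, the set $\operatorname{supp}p_a\cup\{0\}$ contains two points that differ by $e_j$. The textbook worlds in which a move may veer sideways or be replaced by a random move are slippery. Nothing is assumed about the means. The agent may be able to travel in every direction, may be swept along by a wind that it cannot overcome, or may control only its variance.

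Table-based methods treat all states within about $H$ steps of a source. There can be order $kH^d$ of them, which is exponential in the length of the input. Bertram, Yang and Wei [1, 2] avoided the table for deterministic, fully connected worlds with positive rewards. Bertram and Wei [3] then used that approach to trace the value back to the sources, and named more general MDPs as the next step.

This paper shows how, in every slippery grid world, to:

1. compute the optimal value of any state to small relative error;
2. divide the state space into polynomially many regions of nearly constant value;
3. determine how much each source contributes in each region.

**Theorem 1.** *Fix a slippery grid world. There is a deterministic algorithm that takes sources $s_1,\dots,s_k$ and rationals $\gamma,\varepsilon,\beta\in(0,1)$, and builds a finite MDP $\widehat M$ and a partition of $\mathbb Z^d$ into polyhedral cells. The cell of $x$ is assigned a state $[x]$ of $\widehat M$. The transitions of $\widehat M$ do not depend on $r$, and its rewards are linear in $r$. For every $r\ge0$ and every $x$, its optimal value satisfies*

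$$\big|\widehat V([x])-V^*(x)\big|\le\varepsilon V^*(x)+\beta\, r_{\max}.$$

*The numbers of cells and states are polynomial in $k$, $1/\varepsilon$ and $\log(H/\beta)$. The running time is polynomial in these quantities and the input length.*

Linear programming then solves $\widehat M$ in polynomial time. The algorithm and the degree of the polynomial depend on the fixed dynamics.

## 2 Related Work

General MDP solvers [4], including the recent exact methods of [5], work on the transition table. Sparse sampling [6] does not depend on the number of states, but is exponential in $H$. Multigrid methods [7] are polynomial in $H$, and adaptive meshes [8] have no bound of the kind sought here. Even on the line, the related solvency games can have only aperiodic optimal strategies [9]. We know of no published algorithm for stochastic grid worlds that achieves relative accuracy in time polynomial in $\log H$.

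Several ideas come from elsewhere. Meshes that coarsen away from point sources are used for linear problems in the fast multipole method [10], and long jumps through empty regions in the walk on spheres [11]. Krylov [12] analyzed controls that are held constant over time intervals.

Control of the variance alone can change how often a walk returns [13]. For diffusions without drift, Armstrong, Sirakov and Smart [14] showed that the sign of a scaling exponent governs this behavior. Our dichotomy is a coarser counterpart that allows drift. The triangle inequality for discounted hitting probabilities appears in [15]. Change of measure, and the argument of Khas'minskii that turns uniform bounds on expectations into exponential tails, are classical.

## 3 Review of Key Concepts

In [3], sources form peaks whose influence decays geometrically with distance, and the value is the maximum of the peaks. That picture relies on two facts: a long journey needs no decisions along the way, and every state can be reached from every other. Both can fail here. We use no result of [1–3], and recover approximate forms of these facts with the following tools.

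**Conventions.** Constants depend only on the grid world, unless a subscript shows otherwise. Policies may be randomized and depend on the history. In particular, an agent may *simulate* a step by drawing it privately without moving.

Make each action stay in place with probability $1/2$, and replace $\gamma$ by $2\gamma/(1+\gamma)$ and $r$ by $r/(1+\gamma)$. The Bellman equation is unchanged and $H$ at most doubles. We therefore assume that $0\in\operatorname{supp}p_a$ and, by scaling, that $r_{\max}\le1$.

Discounting is the same as dying with probability $1/H$ after each step. Let $\zeta$ be the lifetime, and put $L=\lceil\log(3kH/(\varepsilon\beta))\rceil$. A quantity is *negligible* if it is at most $e^{-CL}$, where $C$ can be made as large as needed by adjusting other constants.

Let $\mu_a$ be the mean of $p_a$. A sum of steps splits into its *drift*, the sum of their means, and its *noise*, a martingale. Outside negligible events, $\zeta=O(HL)$, and by Azuma's inequality the noise of $t$ steps is $O(\sqrt{tL})$. All pathwise estimates that involve $L$ are understood in this sense.

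**Drifts.** Let $\mathcal C$ be the convex cone generated by the $\mu_a$, and put

$$U=\operatorname{span}\mathcal C,\qquad W=\mathcal C\cap(-\mathcal C).$$

Write $\mathcal C=\{v:\ell(v)\ge0\text{ for all }\ell\in\mathcal F\}$, where $\mathcal F$ is a finite set of integer linear forms. These forms have common kernel $W$, and those that vanish on $\mathcal C$ have common kernel $U$. Call $a$ a *waiting* action if $\mu_a\in W$. The form $\ell_0=\sum_{\ell\in\mathcal F}\ell$ is zero on waiting drifts and positive on the others.

Every $u\in\mathcal C$ equals $\sum t_a\mu_a$ with $t_a\ge0$ and $\sum t_a=O(|u|)$. To *drive by $u$* is to play each $a$ exactly $\lfloor t_a\rfloor$ times. This gives drift $u+O(1)$, and uses only waiting actions if $u\in W$.

For a subspace $Z$ we use the symmetric, subadditive gauge

$$\|v\|_Z=\operatorname{dist}(v,Z)+|v|^{1/2}.$$

**Tilting.** For small $b\in\mathbb R^d$, move mass $|b_j|$ between two points of $\operatorname{supp}p_a$ that differ by $e_j$, in the direction of the sign of $b_j$. The new law has mean $\mu_a+b$ and density $1+O(|b|)$ with respect to $p_a$.

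Suppose that tilts of size $O(\kappa)$, chosen from the past, are applied for $T$ steps. The logarithm of the likelihood ratio $\Lambda$ is a sum of $T$ terms of size $O(\kappa)$ and conditional mean $O(\kappa^2)$. Hence, under either law,

$$\mathbb E\Lambda^{\pm2}\le e^{O(\kappa^2T)},\qquad|\log\Lambda|=O\big(\kappa\sqrt{TL}+\kappa^2T\big).\tag{1}$$

We use this in two ways.

*Displacement.* Let $|v|\le M\sigma$, with $M\ge1$ and $\sigma/M$ large. Under any policy, the noise of the first $\lceil\sigma^2\rceil$ steps is $v+O(\sigma)$ with probability $\Omega_M(1)$. The constant in $O(\sigma)$ does not depend on $M$. Indeed, the tilt $v/\lceil\sigma^2\rceil$ gives this event probability at least $1/2$, and (1) with Cauchy–Schwarz removes the tilt.

*Shadowing.* Let $X$ follow a policy from $x$. Let $Y$ start at $y$ and take the same actions, with tilt $b_j=\kappa\operatorname{sign}(X_j-Y_j)$. Couple the steps through the moved mass. Each nonzero coordinate of $X-Y$ then moves one unit toward zero with probability $\kappa$ per step, and never moves away. An agent at $y$ can run this as a policy: it observes its own step and draws the step of $X$ from the coupling. The true law of this experiment differs from the tilted law by $\Lambda$.

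**Cited results.** Besides textbook facts we need two theorems.

- Zhai [16]: for i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$ and norm at most $R$, the Wasserstein $W_2$ distance between $m^{-1/2}\sum_{i\le m}\xi_i$ and $\mathcal N(0,\Sigma)$ is at most $5\sqrt d\,R(1+\log m)/\sqrt m$.
- Lenstra [17]: integer programs with a fixed number of variables can be solved in polynomial time.

## 4 Methodology

We replace motion far from the sources by long jumps, and round the position after each jump. The difficulty is that an agent may make exponentially many jumps. We show that this happens only in worlds where rounding errors are correspondingly cheap to repair.

### 4.1 Escaping and Returning

In this subsection the walk never dies.

**Definition 1.** The world is *escaping* if there are $c>0$ and $K_0$ such that, for all integers $K,T$ with $K_0\le K\le T^{1/10}$, every policy started at $0$ satisfies

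$$\Pr\big[\,\|X_t\|_U>\sqrt{T/K}\text{ for all }t\in[T,KT]\,\big]\ge c.$$

Otherwise it is *returning*.

For example, a world without waiting actions is escaping, and so is simple random walk in the plane. A world with $\mathcal C=\mathbb R^d$ is returning, and so is simple random walk on the line. The definition gives a returning world only approximate returns at some scales. We strengthen these to exact returns at all scales.

**Theorem 2.** *A returning world has a constant $K_1\ge2$ with the following property. If $\sigma\ge1$ and $\|x\|_W\le\sigma$, some policy from $x$ stops within $K_1\sigma^2$ steps, always stops with $\|X\|_W\le K_1\sigma$, and stops at $0$ with probability at least $1/K_1$.*

*Proof.* We use the following *iteration* twice. Suppose that for all large $\sigma$, from every point of gauge at most $\sigma$, some policy runs for $O(\sigma^2)$ steps, stays within gauge $M\sigma$, and ends within gauge $b\sigma$ with probability at least $p$. Suppose also that $b^pM^{1-p}<1$.

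Repeat this policy at the updated scale. The logarithm of the scale is dominated by a random walk with negative drift. With probability $\Omega(1)$, therefore, the $n$th scale is $O(\sigma e^{-\Omega(n)})$ for all $n$. Give up if that bound fails. The resulting policy takes $O(\sigma^2)$ steps, stays within gauge $O(\sigma)$, and reaches gauge $O(1)$ with probability $\Omega(1)$.

Let $z(x)$ and $w(x)$ be the orthogonal projections of $x$ onto $U^\perp$ and $W$, and put $|x|_\circ=|z(x)|+|w(x)|^{1/2}$. Under every policy, $z(X_t)$ is a martingale.

Fix a small $\theta>0$. Since the world is returning, there are $K\le T^{1/10}$, with $K$ as large as we like, and a policy from $0$ that achieves $\|X_t\|_U\le\sqrt{T/K}$ for some $t\in[T,KT]$ with probability at least $1-\theta$.

*Step 1: use only waiting actions.* With probability $1-o(1)$, the noise up to time $KT$ is at most $\sqrt{KT}\log T=o(T/K)$. At the return, $\ell_0(X_t)=O(T/K)$. So only $O(T/K)$ non-waiting steps have been taken, and in particular waiting actions exist.

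Simulate the non-waiting steps instead of taking them, and give up if there are more than $O(T/K)$. This changes $w$ by $O(T/K)$. By Doob's inequality, with probability at least $1-\theta$ it changes $z$ by $O_\theta(\sqrt{T/K})$. Thus, with probability at least $1-3\theta$, a policy of waiting actions achieves $|X_t|_\circ=O_\theta(\sqrt{T/K})$ at some time in $[T/2,KT]$.

*Step 2: pass to all larger scales.* Let $j\ge1$ be an integer and $m=\lceil T^{3/4}\rceil$. By Zhai's theorem we can couple $jm$ steps of action $a$, with noise $S$, to $m$ steps, with noise $S'$, so that $\mathbb E|S/\sqrt j-S'|=O(\log T)$.

Simulate the policy of Step 1, keeping a buffer of steps for each action. When the simulation needs a step of $a$ and its buffer is empty, really play $a$ for $jm$ steps, and fill the buffer with the $m$ coupled steps.

At most $O(KT^{1/4})$ buffers are filled, so the coupling errors have total expectation $O(T^{0.35}\log T)$. With probability $1-o(1)$, the unused buffer contents always have noise $O(\sqrt m\log T)$. Their drift is $O(m)$. Hence, with probability $1-o(1)$, the real walk $Y$ and the simulated walk $X$ satisfy

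$$|z(Y)/\sqrt j-z(X)|=O(T^{3/8}\log T),\qquad|w(Y)/j-w(X)|=O(T^{3/4}).$$

Since $T/K\ge T^{0.9}$, the real walk achieves $|Y_t|_\circ=O_\theta(\sqrt{jT/K})$ at some time in $[jT/2,2jKT]$, with probability at least $1-4\theta$.

*Step 3: start anywhere.* Let $|x|_\circ\le\sigma$, with $\sigma$ large. Drive by $-w(x)$. With probability at least $9/10$, the agent is then within $O(\sigma)$ of a lattice point $x'$ with $|x'|_\circ=O(1)$.

Shadow the policy of Step 2, started at $x'$ with $j=\lceil2\sigma^2/T\rceil$. Use $\kappa=C/\sigma$ during the first $\sigma^2$ steps, with $C$ large enough that the walks meet with tilted probability $1-o(1)$. By (1) and Cauchy–Schwarz, the true probability of not reaching gauge $O_\theta(\sigma/\sqrt K)$ is $O(\sqrt\theta)$.

All this takes $O(K\sigma^2)$ steps. The gauge stays $O(\sqrt K\sigma)$ with probability at least $19/20$, and we stop if it does not. For small $\theta$ we obtain $p=3/4$, $b=O_\theta(K^{-1/2})$ and $M=O(K^{1/2})$. Fix $\theta$, and then fix $K$ so large that the iteration applies. Waiting actions therefore lead from $|x|_\circ\le\sigma$ to $|X|_\circ=O(1)$ in $O(\sigma^2)$ steps, with probability $\Omega(1)$.

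*Step 4: correct the remaining coordinates.* Let $\|x\|_W\le\sigma$, with $\sigma$ large. The vector $g=\sum_a\mu_a$ is in the relative interior of $\mathcal C$. Let $M_1$ be a large constant, and play a waiting action $\lceil\sigma^2\rceil$ times. By displacement, the noise is $-M_1\sigma g+O(\sigma)$ with probability $\Omega_{M_1}(1)$. In that event $|X|_\circ=O(\sigma)$, and we run Step 3.

With probability $\Omega(1)$, Step 3 succeeds and adds only $O(\sigma)$ noise, with constants independent of $M_1$. Now $z(X)$ and $w(X)$ are $O(1)$. The vector $z(X)-X$ lies in $U$ and equals $M_1\sigma g+O(\sigma)$ modulo $W$. Fix $M_1$ so large that this vector lies in $\mathcal C$, and drive by it. This takes $O(\sigma)$ steps, so with probability at least $1/2$ it ends within $O(\sqrt\sigma)$ of the origin.

Stop the whole procedure if $\|X\|_W$ exceeds a large multiple of $\sigma$. The success probability is still a positive constant, and $b=O(\sigma^{-1/2})$ is as small as we wish. The iteration, now for $\|\cdot\|_W$, reaches a bounded set.

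Finally, some rational mixture of waiting actions has mean zero. Its support generates $\mathbb Z^d$ as a group, because the world is slippery. A positive integer combination of all its support points is zero, so they also generate $\mathbb Z^d$ as a semigroup. The origin can thus be hit from a bounded set in $O(1)$ steps with probability $\Omega(1)$. ∎

### 4.2 The Cost of Returning

Consider a returning world, and let the walk die again.

**Definition 2.** For $v\in\mathbb Z^d$, let $f(v)$ be the least probability of dying before achieving displacement exactly $v$. To *steer* is to follow a policy that attains it. For $\sigma\ge1$, put

$$D(\sigma)=\frac{\sigma^2}H+\max_{|v|\le\sigma}f(v).$$

Here $1-f(v)$ plays the part of the geometric decay of a peak in [3]. Steering twice shows that $f(v+v')\le f(v)+f(v')$.

**Theorem 3.** *There is a constant $\alpha>0$ such that:*

*(a) $D(2\sigma)=O(D(\sigma))$. Also $f(v)=O(D(\sigma))$ if $v$ is within $O(\sigma)$ of a vector of $\mathcal C$ of length $O(\sigma^2)$, and in particular if $\|v\|_W=O(\sigma)$.*

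*(b) $D(\sigma')=O\big((\sigma'/\sigma)^\alpha D(\sigma)\big)$ for $1\le\sigma'\le\sigma$.*

*(c) Let $\sigma$ exceed a suitable constant. Under any policy, a walk started in the ball $\{\|x\|_W\le\sigma\}$ has probability $\Omega(\min\{1,D(\sigma)\})$ of never being alive in that ball from time $\lceil\sigma^2\rceil$ on.*

*Proof.* (a) Splitting $v$ into lattice vectors of length at most $\sigma$ gives $f(v)=O((1+|v|/\sigma)D(\sigma))$. This proves the first claim. For the second, drive by the vector of $\mathcal C$, which risks death with probability $O(\sigma^2/H)$. Then steer through the remaining displacement, whose expected length is $O(\sigma)$.

(b) Apply Theorem 2 repeatedly, at scales $2\sigma'K_1^j$ for $j=0,\dots,n-1$, where $\sigma'K_1^n=\Theta(\sigma)$. If all attempts fail, steer using (a). With $q=1-1/K_1$, the probability of death is at most

$$\sum_{j<n}q^j\,\frac{K_1(2\sigma'K_1^j)^2}{H}+O(q^nD(\sigma))=O(q^nD(\sigma)),$$

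because $qK_1^2\ge2$. The term $\sigma'^2/H$ obeys the same bound.

(c) Let $M$ be a large constant and $n=\lceil\sigma^2\rceil$. If $D(M\sigma)\le2M^2\sigma^2/H$, death in the first $n$ steps is already likely enough. Otherwise, by (b), some $v$ with $|v|\le M\sigma$ has $f(v)\ge D(M\sigma)/2=\Omega(M^\alpha D(\sigma))$.

By displacement, the noise at time $n$ is $-v+O(\sigma)$ with probability $\Omega_M(1)$. In that event, (a) gives $f(X_n+v)=O(D(\sigma))$. Let $h$ be the conditional probability that a walk alive at $X_n$ dies before it is next in the ball. From inside the ball one can steer to $0$ at cost $O(D(\sigma))$, so

$$f(v)\le f(-X_n)+f(X_n+v)\le h+O(D(\sigma)).$$

The last constant does not depend on $M$. Hence $h\ge D(\sigma)$ when $M$ is large. ∎

A ball of radius $\sigma$ is thus revisited about $1/D(\sigma)$ times at most, while an error of size $\delta\sigma$ costs only $O(\delta^\alpha D(\sigma))$ to repair. This is what keeps errors from accumulating.

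### 4.3 A Common Clock

We now treat both kinds of world together. In an escaping world, put $Z=U$ and $D\equiv1$. In a returning world, put $Z=W$ and keep $D$ from Definition 2. Define

$$n(x)=\max\{1,\min_i\|x-s_i\|_Z\},\qquad\sigma(x)=\min\{n(x),\sqrt H\}.$$

The *quota* of action $a$ at $x$ is $T_a(x)=\sigma(x)^2$, except that non-waiting actions in a returning world have quota $T_a(x)=\min\{n(x),H\}$. The *clock* is

$$\Phi_t=\sum_{s<t}c(X_s,a_s),\qquad c(x,a)=\frac{D(\sigma(x))}{T_a(x)}\le2.$$

**Theorem 4.** *There is $N=kL^{O(1)}$ such that $\mathbb E\Phi_\zeta\le N$ for every policy and initial state.*

*Proof.* Steps with quota $H$ contribute $O(1)$. Group the other steps by a nearest source $s_i$ and a power of two $\rho$ with $\rho\le n(X)<2\rho$. There are $O(kL)$ groups. The steps of one group lie in the ball $\{\|x-s_i\|_Z\le2\rho\}$.

Suppose the world is escaping. Let $G(T)$ be the largest expected time spent in this ball during $T$ steps without death, over all policies and initial states. It suffices to consider initial states in the ball. Two points of the ball differ by at most $4\rho$ in gauge. So for $K=\lfloor(T/(16\rho^2))^{1/10}\rfloor\ge K_0$, Definition 1 gives

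$$G(KT)\le G(T)+(1-c)G(KT),$$

and hence $G(KT)\le G(T)/c$.

Start from $T=C\rho^2$, with $C$ large and $G(T)\le T$. Each application multiplies $\log(T/(16\rho^2))$ by at least $1.05$. After $O(\log L)$ applications, $T\ge H$. Thus $G(\lceil H\rceil)\le\rho^2L^{O(1)}$, and the expected time in the ball before death obeys the same bound. Each step of the group adds at most $\rho^{-2}$ to the clock.

Suppose the world is returning. Let $\rho'=O(\rho)$ be at least $2\rho$ and at least the constant of Theorem 3(c). Open a window of $\lceil\rho'^2\rceil$ steps at each visit to the ball of radius $\rho'$ that is not already in a window. With $\Delta=\min\{1,D(\rho')\}$, the expected number of windows is $O(1/\Delta)$.

A window contains $O(\rho^2)$ waiting steps of the group, each adding $O(\Delta/\rho^2)$ to the clock. The form $\ell_0$ varies by $O(\rho)$ on the ball, and the largest noise in a window has expectation $O(\rho)$. So in expectation a window contains $O(\rho)$ non-waiting steps up to its last visit to the ball. Each of those in the group adds $O(\Delta/\rho)$. The group therefore contributes $O(1)$. ∎

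Take $N\ge2$. Theorem 4 also holds conditionally on any history, so Markov's inequality gives $\Pr[\Phi_\zeta\ge3jN]\le2^{-j}$. In particular, $\Phi_\zeta=O(NL)$.

Choose $\lambda=\varepsilon/(CNL)$ with $C$ large, and define

$$V^\pm(x)=\sup_\pi\ \mathbb E^\pi_x\sum_{t<\zeta}e^{\pm\lambda\Phi_t}r(X_t).$$

These payoffs have second moment $O(H^2)$, so negligible events contribute negligibly to them. Up to negligible terms,

$$e^{-\varepsilon/4}V^*\le V^-\le V^*\le V^+\le e^{\varepsilon/4}V^*.\tag{2}$$

Both functions satisfy the dynamic programming principle, with one-step factor $\gamma e^{\pm\lambda c(x,a)}$. The extra factor will pay for our rounding errors.

### 4.4 Regions of Nearly Constant Value

From now on, $\delta$ is at most a sufficiently small inverse polynomial in $k$ and $L$.

**Definition 3.** States $x$ and $y$ are *$\delta$-close* if, for both $V=V^+$ and $V=V^-$, each of $V(x)$ and $V(y)$ is at least $e^{-\eta}$ times the other minus a negligible term, where

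$$\eta=\delta^{\Omega(1)}(kL)^{O(1)}D(\sigma(x)).$$

**Theorem 5.** *If $|y-x|\le\delta\sigma(x)$, then $x$ and $y$ are $\delta$-close. In a returning world it suffices that $\|y-x\|_W\le2\delta\sigma(x)$.*

*Proof.* Write $\sigma=\sigma(x)$. We may assume that $y\ne x$, so $\delta\sigma\ge1/2$.

In an escaping world, let an agent at $y$ shadow a near-optimal walk from $x$. Tilt during $T=\lfloor\sigma^2/(CL)\rfloor$ steps, with $\kappa=C(\delta\sigma+L)/T$. Under the tilted law the walks meet by time $T$, outside a negligible event. By (1), $|\log\Lambda|=O(\delta L^2)$.

Until they meet, both walks stay within gauge $\sigma/2$ of $x$ and collect nothing. Their clock rates differ by a factor $1+O(\delta)$, so their clocks differ by $O(\delta)$. This proves one inequality, and the other is symmetric.

In a returning world, Theorem 3 shows that steering between $x$ and $y$, in either direction, fails with probability at most $q=O(\delta^\alpha D(\sigma))$. Hence $V^+(x)\ge(1-q)V^+(y)$.

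For $V^-$, we must bound the expected clock $E$ spent steering from $x$ to $y$. Let $G(x)=\sup_\pi\mathbb E^\pi_x\Phi_\zeta\le N$. Then

$$G(x)\ge E+(1-q)G(y)\ge E+(1-q)^2G(x),$$

so $E\le2qN$. It follows that $V^-(x)\ge(1-q-\lambda E)V^-(y)\ge(1-3q)V^-(y)$. The reverse inequalities follow in the same way. ∎

Theorem 5 alone gives too many regions, since at distance $R$ from the sources it may tolerate only errors of order $\sqrt R$. The next theorem shows that such fine resolution is needed only near a fixed family of hyperplanes through each source. Let $\mathcal L$ consist of $\mathcal F$ and the $d$ coordinate forms.

**Theorem 6.** *Suppose that for every $\ell\in\mathcal L$ and every $i$,*

$$|\ell(y-x)|\le\delta\min\{H,|\ell(x-s_i)|\}.\tag{3}$$

*Then $x$ and $y$ are $\delta$-close.*

*Proof.* Put $v=y-x$. In a returning world, (3) gives $\|v\|_W=O(\sqrt\delta)\,n(x)$, so Theorem 5 applies if $n(x)\le2\sqrt H$. In such a world we may therefore assume that $\sigma=\sqrt H$ at $x$, at $y$ and at the intermediate points below. Then $D=\Theta(1)$ in both kinds of world.

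*Reduction to one direction.* The signs of the forms in $\mathcal L$ divide $\mathbb R^d$ into finitely many closed rational cones. By Gordan's lemma, the lattice points of each cone form a finitely generated semigroup. So $v$ is a sum of $O(1)$ vectors $tg$ from its own cone, where $t$ is a positive integer and $g$ belongs to a fixed finite set. Each summand and each partial sum satisfies (3).

Passing through the summands one at a time, and doubling $\delta$, we may assume that $v=tg$ and that (3) holds at both ends. By symmetry it suffices to bound $V(y)$ from below. We have

$$t\le\delta H,\qquad|\ell(x-s_i)|\ge t/\delta\quad\text{for all $i$ and all $\ell\in\mathcal L$ with }\ell(g)\ne0.\tag{4}$$

If $t\le\delta^{1/4}\sigma(x)$, Theorem 5 applies. Assume from now on that $t>\delta^{1/4}\sigma(x)$. Two further cases are immediate.

- The world is returning and $g\in W$. Then $\|v\|_W=O(\sqrt{\delta H})$, and Theorem 5 applies.
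- The world is escaping and $g\notin U$. By (4), every source is at distance $\Omega(t/\delta)$ from $x+U$. This forces $\sigma(x)=\sqrt H$, so that distance is $\Omega(\delta^{-3/4}\sqrt H)$. The noise of a lifetime is only $O(L\sqrt H)$, so $V(x)$ is negligible.

It remains to treat $g\in U$ in an escaping world and $g\notin W$ in a returning world.

*The coupling.* Let $X$ follow a near-optimal policy from $x$. Choose an integer constant $K$ such that $K\ell(\mu_a)\ge\ell(g)$ whenever $\ell\in\mathcal F$ and $\ell(\mu_a)>0$. The agent $Y$ starts at $y$. It only simulates the first $Kt$ steps of each action, and shares all the other steps with $X$. If $u$ is the total drift of the steps skipped so far, then

$$X-Y=u-v+O(\sqrt{tL}),\qquad|X-Y|=O(t).$$

Stop at the first time $\tau$ at which either (i) $u-v\in\mathcal C$, or (ii) $\sigma(X)\ge\delta^{-1/4}t$. In case (i), $Y$ then drives by $u-v$.

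*No source is approached before $\tau$.* First,

$$\min\{\tau,\zeta\}=O(NL\,\delta^{-1/2}t^2).$$

In an escaping world this holds because each step before $\tau$ adds at least $\delta^{1/2}/t^2$ to the clock. In a returning world it holds because $H<\delta^{-1/2}t^2$. The noise of $X$ in this period is therefore $O(\sqrt NL\,\delta^{-1/4}t)$, which is much smaller than $t/\delta$.

At any time before $\tau$, some $\ell\in\mathcal F$ has $0\le\ell(u)<\ell(v)$. By the choice of $K$, no action with $\ell(\mu_a)>0$ has used up its skipped steps. So the entire drift of $X$ has $\ell$-value $\ell(u)=O(t)$. By (4), $|\ell(X-s_i)|\ge t/(2\delta)$ for every $i$.

Together with (4) at time zero, this shows that $|X-s_i|=\Omega(t/\delta)$ up to and including time $\tau$. Hence $\sigma(X)^2=\Omega(t/\delta)$. In a returning world we also have $n(X)=\Omega(t/\delta)$, which is much larger than $\sqrt H$.

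*The clocks agree.* In an escaping world, $\|X-Y\|_U=O(\sqrt{tL})$, because $u$ and $v$ lie in $U$. In a returning world, $\|X-Y\|_W=O(t)$, and both walks have $\sigma=\sqrt H$. In either case, the clock rates on shared steps agree within a factor $1+O(\sqrt{\delta L})$.

There are $O(t)$ skipped or driven steps, and each adds $O(\delta/t)$ to a clock. So the clocks differ by $O(\sqrt{\delta L}\,NL)$. The drive kills $Y$ with probability $O(t/H)=O(\delta)$.

At the end, the distance from $Y$ to $X_\tau$ is $O(\sqrt{\delta L})\,\sigma(X_\tau)$ in case (i), and $O(\delta^{1/4})\,\sigma(X_\tau)$ in case (ii). The walk $X$ has collected nothing so far. Theorem 5 at $X_\tau$ and the dynamic programming principle complete the proof. ∎

### 4.5 The Compressed MDP

Choose $\delta$ to be an inverse polynomial in $k$, $L$ and $1/\varepsilon$, so small that the errors $\eta$ arising below total at most a small constant times $\lambda D(\sigma(x))/L$.

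If $H<\delta^{-2}$, keep all points in boxes of radius $O(HL)$ around the sources, with their exact transitions, and make every other point terminal. This satisfies Theorem 1. Assume from now on that $H\ge\delta^{-2}$.

**Cells.** For each $\ell\in\mathcal L$, cut $\mathbb Z$ into intervals as follows.

- Integers within $2\delta^{-2}$ of some $\ell(s_i)$ are singletons.
- Integers farther than $CHL$ from every $\ell(s_i)$ form at most $k+1$ *far* intervals.
- The rest is cut into $O(kL/\delta)$ intervals on which (3) holds. Their lengths grow geometrically away from each $\ell(s_i)$ until they reach $\delta H$.

A cell is determined by one interval for each $\ell$, so there are polynomially many cells. If a cell uses a far interval, then $V^\pm$ is negligible on it, and we map it to a terminal state of value zero. In each other nonempty cell, Lenstra's algorithm finds a lattice point, which serves as $[x]$. By Theorem 6, $x$ and $[x]$ are $\delta$-close.

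**Blocks.** Let $m\le H$ be a power of two. We need a distribution with small support that approximates the noise of $m$ steps of an action $a$. Start from one centered step. At level $j$, add two independent copies of level $j-1$. Then round each coordinate randomly, without bias, to an adjacent multiple of $\delta^22^{\lfloor j/2\rfloor}$.

The rounding errors in the resulting binary tree are martingale differences whose squared ranges sum to $O(\delta^4mL)$. The result is therefore coupled to the true noise with error $O(\delta^2L\sqrt m)$.

At level $j$ the value is $O(\sqrt{2^jL})$. Discard the larger values, and round the probabilities to $O(L)$ bits. The tree has at most $2H$ nodes, so this changes the law negligibly. Every level now has polynomial support, and the law is computable in polynomial time. We call it the *block noise*.

**Transitions.** If a representative $x$ is within distance $\delta^{-2}$ of a source, it keeps its true reward and its true one-step transitions. These lead to singleton cells.

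Every other representative $x$ starts an *epoch*, which pays no reward. For each action, choose a power of two $m_a\in[\delta T_a(x)/4,\ \delta T_a(x)]$. This is possible because $\sigma(x)\ge1/\delta$. Put $B=\lfloor1/(C\delta L)\rfloor$, with $C$ large. The internal state of the epoch records, for each action, a count $b_a$ and a sum $\nu_a$, both initially zero.

1. While all counts are below $B$, the agent chooses an action $a$. It survives with probability $\gamma^{m_a}$, rounded down negligibly. Then $b_a$ increases by one, and an independent block noise is added to $\nu_a$.
2. When a count reaches $B$, the agent chooses integers $0\le t_a\le m_a$ and moves to $[y]$, where
$$y=\Big\lfloor x+\sum_a\big((b_am_a+t_a)\mu_a+\nu_a\big)\Big\rfloor.$$

There are polynomially many internal states, since $|A|$ and $d$ are fixed. In rule 2, only the resulting cell matters. Whether a given cell can be chosen is an integer program in $|A|+d$ variables. So $\widehat M$ can be built in polynomial time, without using the sizes of the rewards.

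*Proof of Theorem 1.* Let $\mathcal T$ be the Bellman operator of $\widehat M$ from one representative to the next. It is monotone and a $\gamma$-contraction. We claim that, up to negligible terms,

$$\mathcal TV^+\le V^+,\qquad\mathcal TV^-\ge V^-.\tag{5}$$

At representatives with true transitions, this follows from the Bellman equations for $V^\pm$.

Consider an epoch at $x$, and write $\sigma=\sigma(x)$. Suppose a real walk from $x$ uses each action $a$ at most $(B+1)m_a=O(T_a(x)/(CL))$ times. By the definition of the quotas, it stays within $\|\cdot\|_Z$-distance $n(x)/2$ of $x$. So it meets no source, and its clock rates stay within a constant factor of those at $x$. If it also uses some action $a$ at least $Bm_a$ times, then at its final time $\tau$,

$$\Phi_\tau=\Omega(D(\sigma)/L).\tag{6}$$

*The first inequality.* Take any strategy for the epoch. A real agent plays the same blocks, drawing each block noise from the coupling. It then plays each action $a$ a further $t_a$ times.

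These last steps have noise $O(\sqrt{\delta L}\,\sigma)$, because $m_a\le\delta\sigma^2$. The block approximations add a total error of $O(\delta\sigma)$. Thus $|X_\tau-y|=O(\sqrt{\delta L}\,\sigma)$. The last steps also cost a discount factor of $1-O(\delta\sigma^2/H)$, which is at least $1-O(\delta D(\sigma))$.

Theorems 5 and 6 compare $V^+(X_\tau)$ with $V^+([y])$. By (6) and the choice of $\delta$, the factor $e^{\lambda\Phi_\tau}$ outweighs all the losses. So, up to negligible terms,

$$V^+(x)\ge\mathbb E\big[\gamma^\tau e^{\lambda\Phi_\tau}V^+(X_\tau)\big]\ge\mathbb E\big[\gamma^{\sum b_am_a}V^+([y])\big].$$

*The second inequality.* An agent in $\widehat M$ simulates a real walk that is optimal for $V^-$. It draws the first $m_a$ steps of each action privately. Whenever the simulation runs out of steps of $a$ and needs another, the agent plays a block of $a$. It then draws $m_a$ new steps from the coupling, given the block noise. When some count reaches $B$, the simulation takes the requested step and stops.

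Suppose the simulation has used action $a$ exactly $n_a$ times. Because the first block was private, $t_a=n_a-b_am_a$ lies in $[0,m_a]$. The agent chooses these values in rule 2. The drift in $y$ then equals the drift of $X_\tau$ exactly.

The noises differ by the private steps, the unused steps and the block approximations. Again $|X_\tau-y|=O(\sqrt{\delta L}\,\sigma)$. Moreover, $\sum b_am_a\le\tau$. By (6) and Theorems 5 and 6, up to negligible terms,

$$V^-(x)=\mathbb E\big[\gamma^\tau e^{-\lambda\Phi_\tau}V^-(X_\tau)\big]\le\mathbb E\big[\gamma^{\sum b_am_a}V^-([y])\big]\le\mathcal TV^-(x).$$

This proves (5). Iterating $\mathcal T$ multiplies the negligible terms by at most $H$. Hence $V^-\le\widehat V\le V^+$ on the representatives, up to negligible terms. Theorem 6 and (2) extend the comparison to every $x$ and give the stated bound. ∎

### 4.6 Relative Contribution

In [3], a source is collected never, once or forever. Under random transitions, the corresponding quantity is the discounted number of collections,

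$$\psi_i^\pi(x)=\mathbb E_x^\pi\sum_t\gamma^t\,\mathbf 1[X_t=s_i].$$

Source $i$ contributes $r_i\psi_i^\pi(x)$ to the value of $\pi$.

Solve $\widehat M$ for the given rewards. The value of its optimal policy at $[x]$ is a linear function of the reward vector. Let $\widehat\psi_i$ be the coefficient of $r_i$, which is found by solving a linear system. These numbers describe a near-optimal policy of the original world.

**Theorem 7.** *For every $x$, there is a policy $\pi$ in the grid world such that*

$$V^\pi(x)\ge(1-2\varepsilon)V^*(x)-2k\beta r_{\max},\qquad\sum_ir_i\big|\psi_i^\pi(x)-\widehat\psi_i\big|\le3\varepsilon V^*(x)+3k\beta r_{\max}.$$

*Proof.* The set $\Psi$ of vectors $\psi^\pi(x)$ is convex and compact, since actions are finite and visits are discounted. The model $\widehat M$ is valid for every reward vector. So for every probability vector $q$, Theorem 1 gives

$$q\cdot\widehat\psi\le(1+\varepsilon)\max_{\psi\in\Psi}q\cdot\psi+\beta.$$

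By the minimax theorem, a single $\psi\in\Psi$ satisfies $\widehat\psi_i\le(1+\varepsilon)\psi_i+\beta$ for all $i$. Therefore

$$\sum_ir_i(\widehat\psi_i-\psi_i)_+\le\varepsilon V^*(x)+k\beta r_{\max}.$$

We also have $r\cdot\widehat\psi\ge(1-\varepsilon)V^*(x)-\beta r_{\max}$ and $r\cdot\psi\le V^*(x)$. Both claims follow. ∎

The vector $\widehat\psi$ depends only on the cell of $x$. Labeling each cell by its largest contribution $r_i\widehat\psi_i$ gives a stochastic version of the map of dominant peaks in [3], with polynomially many regions.

## 5 Conclusion

The value of every slippery grid world with sparse nonnegative rewards can be approximated, and attributed to its sources, in time polynomial in the length of the input and $1/\varepsilon$. No assumption on the drifts is needed. When the agent cannot linger, few rounding errors occur. When it can linger, it can also return exactly, and each error is cheap in proportion.

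The result has limits. The grid has no walls, and the dynamics are fixed. We do not give a procedure that decides whether arbitrary dynamics are escaping or returning. Theorem 7 computes the contributions of a near-optimal policy, but does not output its step-by-step actions. Extensions to walls, to negative rewards and to actions with degenerate noise remain open.
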